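\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact convergence rates of the forward-reflected-backward splitting method for semialgebraic monotone inclusions}
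\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how fast the Malitsky--Tam forward-reflected-backward (FRB) method converges on monotone inclusions that are semialgebraic, or definable in a polynomially bounded o-minimal structure. No objective function, cocoercivity or strong monotonicity is assumed. Either a sequence converges linearly, or its distance to the limit and its remaining length both have exact order $k^{-\beta}$, with finitely many possible $\beta$ at each solution. An error bound with exponent $\gamma<1$ gives $\beta\geq\gamma/(1-\gamma)$, twice the exponent obtained from Fej\'er monotonicity. If the solution is unique and $\gamma$ is optimal, equality is attained. The best residual among $k$ iterates is $O(1/k)$, in place of $O(1/\sqrt k)$. The same results hold for Tseng's method and for averaged iterations such as the Douglas--Rachford method. Planar examples show that neither definability nor polynomial boundedness can be dropped.
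\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H05, 47J25; Secondary 03C64, 65K15, 90C25.

\noindent{\bfseries Keywords:} Forward-reflected-backward splitting, monotone inclusion, semialgebraic operator, H\"older error bound, exact convergence rate, finite length.

\section{Introduction}

Let $A:\Rn\to2^{\Rn}$ be maximally monotone, and let $B:\Rn\to\Rn$ be monotone and $L$-Lipschitz. For the problem
\begin{equation}\label{problem}
\text{find }x\in\Rn\text{ with }0\in Ax+Bx,
\end{equation}
Malitsky and Tam~\cite{MT} introduced the \emph{forward-reflected-backward} (FRB) iteration
\[
x_{k+1}=J_{\lambda A}(x_k-2\lambda Bx_k+\lambda Bx_{k-1}),\qquad J_{\lambda A}=(\Id+\lambda A)^{-1}.
\]
If a solution exists and $2\lambda L<1$, the iterates converge and their steps are square-summable.

Much more is known when \eqref{problem} comes from minimizing a semialgebraic function. Using the Kurdyka--\L ojasiewicz (KL) inequality, Wang and Wang~\cite{WW} proved that bounded FRB sequences then have finite length, even without convexity. For a KL exponent $\theta>1/2$ they obtained the rate $O(k^{-(1-\theta)/(2\theta-1)})$ familiar from~\cite{AB}. Since such bounds may be pessimistic, they proposed to study rates through their exact modulus~\cite{WW2}. None of this applies directly to saddle-point problems or games, where there is no function to decrease and the iterates can rotate around a solution.

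\emph{We show that finite length and the KL rate hold for every solvable semialgebraic monotone inclusion, and that each sequence which does not converge linearly has an exact power rate.}

The KL inequality is replaced by an error bound $\dist(x,Z)\leq C\dist(0,Ax+Bx)^\gamma$, where $Z$ is the solution set. For semialgebraic operators this holds locally with some $\gamma\in(0,1]$. The closest earlier result is due to Borwein, Li and Tam~\cite{BLT}. For averaged iterations they derived from such a bound the rate
\begin{equation}\label{old}
\norm{x_k-x^*}=O\big(k^{-\gamma/(2(1-\gamma))}\big);
\end{equation}
see also~\cite{LM,CET}. Theorem~\ref{thm:rate} doubles this exponent, and it shows that the new exponent is attained for every operator with a unique zero and optimal $\gamma<1$. A convex function with KL exponent $\theta>1/2$ has $\gamma=(1-\theta)/\theta$, so our exponent $\gamma/(1-\gamma)$ is precisely the one in~\cite{WW}. The error bound alone cannot give this improvement: in Example~\ref{ex:wild} it holds, \eqref{old} is sharp, and the length is infinite.

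Exact rates were previously computed for particular planar problems~\cite{BDNP}. Park and Ryu~\cite{PR} obtained accelerated residual rates under a H\"older growth condition by anchoring and restarting the iteration, whereas we leave the methods unchanged. Finite length beyond gradient systems is known for tame sweeping processes~\cite{DD}.

The proof has three parts. First, FRB and related methods inherit decay estimates from the proximal point algorithm (Theorem~\ref{thm:basic}). Second, for a semialgebraic operator and a fixed zero $\bar x$, proximal point sequences satisfy $\norm{a_k-a_{k+1}}\leq C\norm{a_0-\bar x}/(k+1)$ (Theorem~\ref{thm:smoothing}). Estimates of this type are classical for subdifferentials~\cite{BL} and for homogeneous evolution equations~\cite{BeCr}. Over all monotone operators the worst case is of order $1/\sqrt k$, attained by a rotation whose angle depends on $k$~\cite{GY}. Third, at points where the operator has a definite radial component, its size follows one of finitely many powers of the distance to $x^*$ (Lemma~\ref{lem:radial}). This last idea is modelled on the characteristic exponents of Kurdyka, Mostowski and Parusi\'nski~\cite{KMP} for analytic gradients.

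Section~\ref{sec:prelim} collects background material, and Section~\ref{sec:main} contains the convergence analysis. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:end}.

\section{Notations and preliminaries}\label{sec:prelim}

We write $\alpha\asymp\alpha'$ if the ratio eventually lies between two positive constants. The letters $c,C$ denote positive constants that may change from line to line.

Throughout, $M:\Rn\to2^{\Rn}$ is maximally monotone and $Z=M^{-1}(0)\neq\emptyset$. Put $J=(\Id+M)^{-1}$ and $N=\Id-J$. Both maps are firmly nonexpansive~\cite[Chapter 23]{BC}, so
\begin{equation}\label{gap}
G(z,z'):=\ip{z-z'}{Nz-Nz'}\geq\norm{Nz-Nz'}^2 .
\end{equation}
A \emph{proximal point sequence} satisfies $a_{k+1}=Ja_k$. Its steps are $w_k=a_k-a_{k+1}=Na_k\in Ma_{k+1}$. For $\bar x\in Z$, both $\norm{a_k-\bar x}$ and $\norm{w_k}$ are nonincreasing, and $\norm{w_0}\leq\min\{\norm{a_0-\bar x},\dist(0,Ma_0)\}$.

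Fix a polynomially bounded o-minimal expansion of the real field. A set is \emph{definable} if it belongs to this structure, and a map or operator is definable if its graph is. The main examples are the semialgebraic sets and the globally subanalytic sets.

\begin{fact}[\cite{vdD,vdDM,Miller}]\label{fact}
\leavevmode
\begin{itemize}
\item[(i)] A set described by a first-order formula in definable sets is definable. A definable family of nonempty sets has a definable selection.
\item[(ii)] In a definable family of subsets of $\R$, the number of components is bounded. In a definable family of functions of one variable, each domain splits into a bounded number of points and intervals of monotonicity. Over small $r>0$, a definable set of pairs $(r,s)\in\R^2$ is a finite union of graphs of definable functions of $r$ and of possibly unbounded bands between such graphs.
\item[(iii)] If $\varphi:(t_0,\infty)\to\R$ is definable and not eventually zero, then it is eventually $C^1$, and $\varphi(t)\sim c_\varphi t^\alpha$ and $t\varphi'(t)/\varphi(t)\to\alpha$ for some $c_\varphi\neq0$ and $\alpha\in\R$. The same holds at $0^+$. In the two main examples, $\alpha$ is rational.
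\item[(iv)] If $\varphi,\psi$ are continuous and definable on a compact set, and $\varphi$ vanishes wherever $\psi$ does, then $|\varphi|\leq C|\psi|^\gamma$ for some $C>0$ and $\gamma\in(0,1]$.
\end{itemize}
\end{fact}

By (iii), $t\varphi'(t)\to0$ whenever $\varphi$ is definable and bounded.

\begin{defn}
A number $\gamma\in(0,1]$ is an \emph{error bound exponent} of $M$ at $x^*\in Z$ if, for some $C$,
\begin{equation}\label{EB}
\dist(x,Z)\leq C\norm v^\gamma\quad\text{for all }(x,v)\in\gph M\text{ near }(x^*,0).
\end{equation}
\end{defn}

Since $\gph M$ is closed, Fact~\ref{fact}(iv) provides such an exponent at every zero of a definable $M$.

\section{Forward-reflected-backward splitting method for definable inclusions}\label{sec:main}

We write FRB with the intermediate variable used in~\cite{WW}.

\begin{center}
\fbox{\parbox{0.95\textwidth}{\textbf{FRB splitting method}\\
1. Choose $x_{-1},x_0\in\Rn$ and $\lambda>0$ with $2\lambda L<1$.\\
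2. For $k\geq0$, set
\[
y_k=x_k+\lambda(Bx_{k-1}-Bx_k),\qquad x_{k+1}=J_{\lambda A}(y_k-\lambda Bx_k).
\]}}
\end{center}

Only two properties of this scheme will be used.

\begin{defn}
Let $\sigma,\tau\geq0$ and $\sigma+\tau<1$. A sequence $(x_k,y_k)_{k\geq0}$ is \emph{admissible} for $M$ if, for all $k\geq0$,
\begin{equation}\label{adm}
y_k-y_{k+1}\in Mx_{k+1},\qquad
\norm{x_{k+1}-y_{k+1}}^2\leq\sigma\norm{x_{k+1}-y_k}^2+\tau\norm{x_k-y_k}^2 .
\end{equation}
\end{defn}

For $\tau=0$ this is the hybrid proximal extragradient condition of Solodov and Svaiter~\cite{SS}, with constant step-size and no enlargement.

\begin{proposition}\label{prop:methods}
The following methods generate admissible sequences, where $x_0=y_0$ in (ii) and (iii).
\begin{itemize}
\item[(i)] FRB, with $M=\lambda(A+B)$.
\item[(ii)] Tseng's method~\cite{Tseng} with $\lambda L<1$ and $M=\lambda(A+B)$:
\[
x_{k+1}=J_{\lambda A}(y_k-\lambda By_k),\qquad y_{k+1}=x_{k+1}+\lambda(By_k-Bx_{k+1}).
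\]
\item[(iii)] The iteration $y_{k+1}=Sy_k$ of an $\alpha$-averaged map $S:\Rn\to\Rn$, $0<\alpha<1$. Here we write $S=(1-2\alpha)\Id+2\alpha J_{M_0}$ with $M_0$ maximally monotone, and take $x_{k+1}=J_{M_0}y_k$ and $M=2\alpha M_0$.
\end{itemize}
\end{proposition}

\begin{proof}
In each case the inclusion in \eqref{adm} follows from the definition of the resolvent. For FRB,
\[
\norm{x_{k+1}-y_{k+1}}\leq\lambda L\norm{x_{k+1}-x_k}\leq\lambda L\big(\norm{x_{k+1}-y_k}+\norm{x_k-y_k}\big),
\]
so we take $\sigma=\tau=2\lambda^2L^2$. In (ii) take $(\sigma,\tau)=(\lambda^2L^2,0)$, and in (iii) take $(\sigma,\tau)=((1-2\alpha)^2,0)$.
\end{proof}

\subsection{Basic properties}

Definability is not needed in this subsection, and constants depend only on $\sigma$ and $\tau$. For an admissible sequence, set
\[
e_k=x_k-y_k,\qquad u_k=y_k-x_{k+1},\qquad v_k=y_k-y_{k+1},
\]
\[
s_k=\big(\norm{u_k}^2+\norm{e_k}^2\big)^{1/2},\qquad E_k=\sum_{j\geq k}s_j^2 .
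\]
Since $\sigma+\tau<1$, we can fix $b>0$ with $(1+b)\sigma<1$ and $(1+b)\tau<b$. Then, for some $c_0>0$,
\begin{equation}\label{c0}
(1+b)\norm{e_{k+1}}^2\leq\norm{u_k}^2+b\norm{e_k}^2-c_0s_k^2 .
\end{equation}
Our merit function is
\[
r_k(z)=\big(\norm{y_k-z}^2+b\norm{e_k}^2\big)^{1/2}.
\]
From $\norm{e_{k+1}}\leq s_k$ and the triangle inequality we get
\begin{equation}\label{steps}
\begin{gathered}
\norm{v_k}\leq2s_k,\qquad \norm{x_{k+1}-x_k}\leq2s_k,\\
|r_k(z)-r_{k+1}(z)|\leq Cs_k,\qquad \big|r_k(z)-\norm{x_{k+1}-z}\big|\leq Cs_k .
\end{gathered}
\end{equation}
The next lemma lets the reference point $z$ move along a proximal point sequence.

\begin{lemma}\label{lem:merit}
Let $a_{j+1}=Ja_j$ and $w_j=a_j-a_{j+1}$. Then
\begin{equation}\label{moving}
r_j(a_j)^2-r_{j+1}(a_{j+1})^2\geq\max\Big\{\frac{c_0}2s_j^2-\frac2{c_0}\norm{w_j}^2,\ \frac12\norm{w_j}^2-2s_j^2\Big\}.
\end{equation}
For $z\in Z$,
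\begin{equation}\label{fejer}
c_0s_j^2\leq r_j(z)^2-r_{j+1}(z)^2\leq2\ip{v_j}{x_{j+1}-z}+(1+b)s_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $d=x_{j+1}-a_{j+1}$. Then $y_j-a_j=d+u_j-w_j$ and $y_{j+1}-a_{j+1}=d-e_{j+1}$. As $v_j=u_j+e_{j+1}$, the left side of \eqref{moving} equals
\[
2\ip{v_j-w_j}{d}+\norm{u_j-w_j}^2+b\norm{e_j}^2-(1+b)\norm{e_{j+1}}^2 .
\]
The inner product is nonnegative by monotonicity. By \eqref{c0}, the expression is at least $c_0s_j^2+\norm{w_j}^2-2s_j\norm{w_j}$, and Young's inequality gives \eqref{moving}. Taking $a_j=z$ and $w_j=0$ gives \eqref{fejer}.
\end{proof}

\begin{theorem}\label{thm:basic}
Every admissible sequence has the following properties.
\begin{itemize}
\item[(i)] $E_0<\infty$, both $(x_k)$ and $(y_k)$ converge to some $x^*\in Z$, $r_k(x^*)\downarrow0$, and
\[
r_k(x^*)\leq2\dist(x_{k+1},Z)+Cs_k .
\]
\item[(ii)] There is a constant $\vartheta\in(0,1)$ such that, for all $k\geq0$ and $T\geq1$,
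\[
E_{k+T}\leq\vartheta E_k+\sum_{j\geq T}\norm{J^jy_k-J^{j+1}y_k}^2 .
\]
\item[(iii)] If $x_0=y_0$, then $\sum_{j<T}s_j\leq CT\dist(0,Mx_0)$ for all $T\geq1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{fejer}, $E_0<\infty$ and the sequence is bounded. Since $v_k\to0$ and $\gph M$ is closed, any cluster point $x^*$ of $(x_k)$ lies in $Z$. The nonincreasing sequence $r_k(x^*)$ then tends to $0$. For $z\in Z$ we have $\norm{x^*-z}=\lim_jr_j(z)\leq r_k(z)$, so $r_k(x^*)\leq2r_k(z)$. Take $z$ nearest to $x_{k+1}$ and use \eqref{steps}.

(ii) Start a proximal point sequence at time $k$ from $a_k=y_k$, so that $r_k(a_k)^2\leq bs_k^2$. Summing each of the two bounds in \eqref{moving} gives
\[
\frac{c_0}2E_k\leq bs_k^2+\frac2{c_0}\sum_{j\geq k}\norm{w_j}^2,\qquad
\sum_{j=k}^{k+T-1}\norm{w_j}^2\leq(2b+4)(E_k-E_{k+T}).
\]
Also $s_k^2\leq E_k-E_{k+T}$. Hence, for some $C>1$,
\[
E_k\leq C\Big(E_k-E_{k+T}+\sum_{j\geq k+T}\norm{w_j}^2\Big).
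\]
Rearranging, as in Widman's hole-filling argument~\cite{Widman}, proves (ii) with $\vartheta=1-1/C$.

(iii) Take $a_0=x_0$. Then $r_0(a_0)=0$ and $\norm{w_j}\leq\dist(0,Mx_0)$. Sum the first bound in \eqref{moving} over $j<T$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The regularizing effect of a definable resolvent}

For the rest of Section~\ref{sec:main}, $M$ is definable. Then so are $J$ and $N$.

\begin{theorem}\label{thm:smoothing}
For every $\bar x\in Z$ there is $C>0$ such that
\[
\norm{J^ka-J^{k+1}a}\leq\frac{C\norm{a-\bar x}}{k+1}\qquad\text{for all }a\in\Rn\text{ and }k\geq0 .
\]
\end{theorem}

We translate so that $\bar x=0$. A sequence violating the estimate would travel a long way inside a ball at almost constant speed, so it would have to keep turning. We record a turn by four points. This is a definable condition, although the orbit itself need not be a definable set. Below, $R$ is the radius of the ball, $\eps$ is the speed and $h$ is the duration of the turn.

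\begin{defn}
Let $\theta,q,h,\eps,R>0$. A \emph{$(\theta,q)$-vortex of scale $(h,\eps,R)$} is a quadruple $(z_1,z_2,z_3,z_4)$ of points of $\Rn$ such that
\begin{gather*}
\norm{z_i}\leq R,\qquad\norm{Nz_i}\leq\eps,\qquad\norm{z_i-z_j}\leq h\eps\qquad\text{for all }i,j,\\
\ip{Nz_1-Nz_2}{z_3-z_4}\geq\theta h\eps^2,\\
G(z_i,z_j)\leq qh^2\eps^3/R\qquad\text{for }i\in\{1,2\},\ j\in\{3,4\}.
\end{gather*}
We associate with it $\nu=h\eps/R$, $U=(z_3-z_4)/(h\eps)$ and $W=(Nz_3-Nz_4)/\eps$.
\end{defn}

The conditions become weaker as $\theta$ decreases or $q$ increases. They imply $\theta h\eps^2\leq4\eps R$. By \eqref{gap} they also imply $\theta\eps\leq\norm{Nz_1-Nz_2}\leq2(qh^2\eps^3/R)^{1/2}$. Thus
\begin{equation}\label{apriori}
\nu\leq\frac4\theta,\qquad h^2\geq\frac{\theta^2R}{4q\eps}.
\end{equation}

Monotonicity forces nearby vortices to have almost the same duration. The next lemma is a finite-difference analogue of the identity behind Korn's inequality, which expresses derivatives of the skew part of a Jacobian through those of its symmetric part.

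\begin{lemma}\label{lem:two}
Let $(z_i)$ and $(z_i')$ be $(\theta,q)$-vortices of scales $(h,\eps,R)$ and $(h',\eps',R')$, where $h'/h$, $\eps'/\eps$ and $R'/R$ lie in $[1/2,2]$. Put
\[
\Delta_1=\max\{\norm{U'-U},\norm{W'-W}\},\qquad
\Delta_2=\max_i\max\Big\{\frac{\norm{z_i'-z_i}}R,\frac{\norm{Nz_i'-Nz_i}}\eps\Big\}.
\]
Then
\begin{equation}\label{korn}
\theta\,|h'/h-1|\leq300\,\big(\Delta_1+q\nu+\Delta_2^2/\nu\big).
\end{equation}
\end{lemma}

\begin{proof}
For any four points, expanding the inner products gives
\begin{align*}
[x,x';y,y']&:=\ip{x-x'}{Ny-Ny'}+\ip{Nx-Nx'}{y-y'}\\
&=G(x,y')+G(x',y)-G(x,y)-G(x',y').
\end{align*}
Let $g=q\nu h\eps^2$, $i\in\{1,2\}$ and $j\in\{3,4\}$. Then $G(z_i,z_j)\leq g$ and $G(z_i',z_j')\leq64g$. Since $G\geq0$, the identity for $[z_i,z_i';z_j,z_j']$ yields
\[
G(z_i,z_j')\leq65g+2\Delta_2^2R\eps .
\]
Put $U_0=(z_1-z_2)/(h\eps)$ and $W_0=(Nz_1-Nz_2)/\eps$. Apply the identity to $[z_1,z_2;z_3,z_4]$ and to $[z_1,z_2;z_3',z_4']$, and divide by $h\eps^2$ and $h\eps\eps'$, respectively. We obtain
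\[
\big|\ip{U_0}{W}+\ip{W_0}{U}\big|\leq2q\nu,\qquad
\Big|\ip{U_0}{W'}+\frac{h'}h\ip{W_0}{U'}\Big|\leq260q\nu+\frac{8\Delta_2^2}\nu .
\]
The two expressions inside the absolute values differ by
\[
\Big(\frac{h'}h-1\Big)\ip{W_0}{U}+\ip{U_0}{W'-W}+\frac{h'}h\ip{W_0}{U'-U}.
\]
Now use $\ip{W_0}U\geq\theta$, $\norm{U_0}\leq1$ and $\norm{W_0}\leq2$.
\end{proof}

\begin{lemma}\label{lem:few}
\leavevmode
\begin{itemize}
\item[(i)] For every $\theta>0$ there is $q>0$ such that no $(\theta,q)$-vortex has a scale with $\eps\leq R$.
\item[(ii)] There is $C>0$ such that, for all $\eps,R>0$ and $Q\geq2$, at most $C\log Q$ powers of two $h$ admit a $(1/Q,Q)$-vortex of scale $(h,\eps,R)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose not. By Fact~\ref{fact}(i), there are $(\theta,1/t)$-vortices $(z_i(t))$ of scales $(h(t),\eps(t),R(t))$ with $\eps(t)\leq R(t)$, all depending definably on $t\geq1$. By \eqref{apriori}, $h(t)\geq\theta\sqrt t/2$. Hence Fact~\ref{fact}(iii) gives $d\log h/d\log t\geq1/3$ for large $t$. It also gives $D\geq1$ such that eventually $|t\varphi'(t)|\leq D|\varphi(t)|$, where $\varphi$ is $h$, $\eps$, $R$, or any coordinate of $z_i$ or $Nz_i$.

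Compare the vortices at $t$ and $(1+\eta)t$, where $0<\eta\leq1/(4D)$. Each such $\varphi$ changes by at most $2D\eta|\varphi(t)|$. So Lemma~\ref{lem:two} applies with $q=1/t$, and
\[
\Delta_2\leq2D\eta,\qquad h'/h-1\geq\tfrac13\log(1+\eta)\geq\eta/6 .
\]
Since $U(t)$ and $W(t)$ are bounded and definable, $\Delta_1/\eta\to0$ as $t\to\infty$, uniformly in $\eta$.

Choose $\eta=\kappa\nu(t)$ with a fixed $0<\kappa\leq\theta/(16D)$, which is allowed by \eqref{apriori}. Dividing \eqref{korn} by $\nu(t)$ and letting $t\to\infty$ gives $\theta\kappa/6\leq1200D^2\kappa^2$. This is false for small $\kappa$.

(ii) Let $H=H(Q,\eps,R)$ be the set of all real $h>0$ admitting such a vortex. Select the vortex definably in $(h,Q,\eps,R)$, and put
\[
\Phi(h)=\big(U,\ W,\ (z_i/R)_i,\ (Nz_i/\eps)_i\big).
\]
All coordinates of $\Phi$ lie in $[-2,2]$. By Fact~\ref{fact}(ii), there are $m$ and $V$, independent of $(Q,\eps,R)$, such that $H$ has at most $m$ components and $\Phi$ has total variation at most $V$ on each.

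Let $[h_1,h_2]\subseteq H$. Put $\Lambda=600Q^2$ and $h_*=\min\{h_2/2,R/(\Lambda\eps)\}$. If $h_1\leq h\leq h_*$, then $h'=(1+\Lambda\nu)h\leq2h$ lies in $H$. With $\Delta=\norm{\Phi(h')-\Phi(h)}$, inequality \eqref{korn} gives
\[
2\leq Q\leq\Delta/\nu+(\Delta/\nu)^2 .
\]
Therefore $\Delta\geq\nu\geq\Lambda^{-1}\log(h'/h)$. Iterating $h\mapsto h'$ from $h_1$ until $h_*$ is passed shows that $h_*\leq e^{\Lambda V}h_1$. This is also true if $h_*<h_1$. By \eqref{apriori}, $h_2\leq4QR/\eps$, so $h_2\leq4Q\Lambda h_*$. Thus $h_2/h_1\leq4Q\Lambda e^{\Lambda V}$.

Let $\Xi(Q)$ be the supremum of $h_2/h_1$ over all $\eps,R$ and all $[h_1,h_2]\subseteq H(Q,\eps,R)$, with $\Xi(Q)=1$ if there is no such interval. We have shown that $\Xi$ is finite. It is also definable and nondecreasing, so Fact~\ref{fact}(iii) improves the bound to $\Xi(Q)\leq Q^C$ for all $Q\geq2$. Each of the at most $m$ components of $H$ therefore contains at most $1+C\log_2Q$ powers of two.
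\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothing}]
Consider a proximal point sequence, numbers $0<\eps\leq R$ and a power of two $T\geq1$ such that
\[
\norm{a_0}\leq R,\qquad\eps/2\leq\norm{w_k}\leq\eps\quad(0\leq k<T).
\]
It suffices to bound $K:=T\eps/R$ by a constant $K_0$. Indeed, take any proximal point sequence with $R=\norm{a_0}>0$, and apply this bound to its tails. At most $2^{j+1}K_0$ indices $k$ satisfy $2^{-j-1}R<\norm{w_k}\leq2^{-j}R$. For each such index, $k+1\leq2^{j+2}K_0\leq4K_0R/\norm{w_k}$.

\emph{Step 1: decomposition into turns.}
For a dyadic interval $I\subseteq\{0,\dots,T-1\}$ with $|I|\geq2$, let $I^-$ and $I^+$ be its left and right halves, and put
\[
m_I=\frac1{|I|}\Big(\sum_{k\in I^-}w_k-\sum_{k\in I^+}w_k\Big),\qquad\text{so that }\norm{m_I}\leq\eps .
\]
Parseval's identity in the Haar basis reads
\[
\sum_{k<T}\norm{w_k}^2=\frac{\norm{a_0-a_T}^2}T+\sum_I|I|\,\norm{m_I}^2 .
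\]
For a power of two $h$ and $0<\delta\leq1$, define
\[
\ell_h(\delta)=\frac{h\eps}R\,\#\{I:|I|=h,\ \norm{m_I}\geq\delta\eps\}.
\]
Note that $\ell_h(\delta)\leq K$. Dividing Parseval's identity by $\eps R$ gives
\begin{equation}\label{haar}
\frac K4\leq\frac4K+\int_0^12\delta\sum_h\ell_h(\delta)\,d\delta .
\end{equation}

\emph{Step 2: turns produce vortices.} We claim that if $\ell_h(\delta)>0$, there is a
\begin{equation}\label{found}
\Big(\frac{\delta^2}4,\ \frac{2^{10}}{\delta^3\ell_h(\delta)}\Big)\text{-vortex of scale }(h,\eps,R).
\end{equation}
By \eqref{gap},
\[
G(a_k,a_{k+l})\leq\norm{a_k-a_{k+l}}^2-\norm{a_{k+1}-a_{k+1+l}}^2,
\]
so $\sum_kG(a_k,a_{k+l})\leq l^2\eps^2$. For $I=\{k,\dots,k+h-1\}$, let $\bar I=I\cup\{k+h\}$ and $\Gamma_I=\sum_{i,j\in\bar I}G(a_i,a_j)$. Two distinct indices lie together in at most one $\bar I$ with $|I|=h$. Hence $\sum_{|I|=h}\Gamma_I\leq2h^3\eps^2$, and we can fix an interval $I$ of length $h$ with
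\[
\norm{m_I}\geq\delta\eps,\qquad\Gamma_I\leq\frac{2h^4\eps^3}{R\,\ell_h(\delta)} .
\]

We have $(a_k-a_{k+h/2})+(a_{k+h}-a_{k+h/2})=hm_I$. So there is $j\in\{k,k+h\}$ with $\ip{m_I}{a_j-a_{k+h/2}}\geq h\norm{m_I}^2/2$. Let $I_3$ and $I_4$ consist of the indices in $\bar I$ within $\delta h/8$ of $j$ and of $k+h/2$, respectively. Each has at least $\delta h/8$ elements. For $i_3\in I_3$ and $i_4\in I_4$,
\[
\ip{m_I}{a_{i_3}-a_{i_4}}\geq\frac h2\norm{m_I}^2-\frac{\delta h\eps}4\norm{m_I}\geq\frac{\delta^2h\eps^2}4 .
\]

Choose $(i_1,i_2,i_3,i_4)$ uniformly from $I^-\times I^+\times I_3\times I_4$. The quantity $X=\ip{w_{i_1}-w_{i_2}}{a_{i_3}-a_{i_4}}$ has mean at least $\delta^2h\eps^2/2$ and never exceeds $2h\eps^2$. Thus $X\geq\delta^2h\eps^2/4$ with probability at least $\delta^2/8$. The nonnegative quantity
\[
Y=G(a_{i_1},a_{i_3})+G(a_{i_1},a_{i_4})+G(a_{i_2},a_{i_3})+G(a_{i_2},a_{i_4})
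\]
has mean at most $64\Gamma_I/(\delta h^2)$. Consequently some choice satisfies both $X\geq\delta^2h\eps^2/4$ and $Y\leq512\Gamma_I/(\delta^3h^2)$. The corresponding four points form the vortex \eqref{found}.

\emph{Step 3: summation over durations.}
If $\ell_h(\delta)>2^{-i}$ for an integer $i\geq0$, then \eqref{found} is a $(1/Q,Q)$-vortex with $Q=2^{10+i}\delta^{-3}$. By Lemma~\ref{lem:few}(ii), this occurs for at most $C(i+\log(2/\delta))$ values of $h$. Group the terms according to whether $\ell_h(\delta)>1$ or $2^{-i}<\ell_h(\delta)\leq2^{1-i}$ with $i\geq1$. This gives
\[
\sum_h\ell_h(\delta)\leq C_1\log(2/\delta)\big(1+\max_h\ell_h(\delta)\big),
\]
where $C_1$ depends only on $N$.

Fix $\delta_0\in(0,1)$ with $C_1\int_0^{\delta_0}2\delta\log(2/\delta)\,d\delta\leq1/8$. For $\delta<\delta_0$ we use $\ell_h(\delta)\leq K$. For $\delta\geq\delta_0$ we use $\ell_h(\delta)\leq\ell_h(\delta_0)$, which is bounded by a constant because of \eqref{found} and Lemma~\ref{lem:few}(i). Then \eqref{haar} becomes $K/4\leq4/K+K/8+C$, so $K$ is bounded.
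\end{proof}

\subsection{Finite length and exact convergence rates}

We first transfer Theorem~\ref{thm:smoothing} to admissible sequences.

\begin{theorem}[Global residual bound]\label{thm:global}
For every $\bar x\in Z$ there is $C=C(M,\bar x,\sigma,\tau)$ such that every admissible sequence satisfies
\begin{equation}\label{tail}
E_{k+T}\leq\frac{C\,r_k(\bar x)^2}T\qquad(k\geq0,\ T\geq1).
\end{equation}
In particular, $\min_{k<j\leq2k}\dist(0,Mx_j)\leq2\sqrt C\,r_0(\bar x)/k$ for all $k\geq1$.
\end{theorem}

\begin{proof}
Tails of admissible sequences are admissible, so it suffices to prove $mE_m\leq Cr^2$ for $m\geq1$, where $r=r_0(\bar x)$. By \eqref{fejer}, $E_0\leq r^2/c_0$ and $\norm{y_k-\bar x}\leq r$. Theorems~\ref{thm:basic}(ii) and~\ref{thm:smoothing} give
\[
E_{k+T}\leq\vartheta E_k+Cr^2/T\qquad(k\geq0,\ T\geq1).
\]
Fix $\eta\in(0,1)$ with $\vartheta'=\vartheta/(1-\eta)<1$. Take $T=\lceil\eta m\rceil$ and $k=m-T$. Then $0\leq k<m$ and $k+1\geq(1-\eta)m$, so
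\[
mE_m\leq\vartheta'kE_k+E_0+Cr^2/\eta .
\]
By induction, $mE_m\leq(E_0+Cr^2/\eta)/(1-\vartheta')$. The last assertion follows from $v_j\in Mx_{j+1}$ and $\sum_{j=k}^{2k-1}\norm{v_j}^2\leq4E_k$.
\end{proof}

The possible rates are supplied by the following lemma.

\begin{lemma}\label{lem:radial}
Let $0\in Z$ and $\kappa>0$. There are a finite set $P\subset\R$ and $C>0$ with the following property. If $(x,v)\in\gph M$, $x$ is sufficiently close to $0$, and
\begin{equation}\label{radial}
\ip vx\geq\kappa\norm v\norm x>0,
\end{equation}
then $C^{-1}\norm x^p\leq\norm v\leq C\norm x^p$ for some $p\in P$. If $M$ is semialgebraic or globally subanalytic, then $P\subset\mathbb Q$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the definable set of pairs $(\norm x,\norm v)$ with $(x,v)\in\gph M$ satisfying \eqref{radial}. Let $P$ be the set of exponents at $0^+$ of the definable functions whose graphs lie in $\Sigma$ for small $r>0$.

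For each $p\in P$, Fact~\ref{fact}(i) provides a definable curve $(x_p(r),v_p(r))$ in $\gph M$ that satisfies \eqref{radial}, $\norm{x_p(r)}=r$ and $\norm{v_p(r)}\asymp r^p$. The unit vectors $x_p(r)/r$ and $v_p(r)/\norm{v_p(r)}$ have limits $\xi_p$ and $\zeta_p$ as $r\downarrow0$, and $\ip{\zeta_p}{\xi_p}\geq\kappa$. If $p<p'$ belong to $P$, monotonicity gives
\[
\ip{v_p(r)-v_{p'}(2r)}{x_p(r)-x_{p'}(2r)}\geq0 .
\]
Dividing by $r\norm{v_p(r)}$ and letting $r\downarrow0$, we get $\ip{\zeta_p}{\xi_p-2\xi_{p'}}\geq0$. Hence
\[
\norm{\xi_p-\xi_{p'}}\geq\ip{\zeta_p}{\xi_p-\xi_{p'}}\geq\kappa/2 .
\]
The unit sphere is compact, so $P$ is finite.

Over small $r$, the set $\Sigma$ is a finite union of graphs and bands $\varphi_1(r)<s<\varphi_2(r)$. If $\varphi_1=0$, or $\varphi_2=\infty$, or the two functions have different exponents, then the band contains the germ of $r^p$ for infinitely many rational $p$. This is impossible. So $\varphi_1$ and $\varphi_2$ both have the exponent of $(\varphi_1+\varphi_2)/2$, which lies in $P$. The lemma follows.
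\end{proof}

\begin{theorem}[Exact convergence rates]\label{thm:rate}
Let $x^*\in Z$. There is a finite set $\mathcal B\subset(0,\infty)$, depending only on $M,x^*,\sigma,\tau$, such that every admissible sequence with limit $x^*$ satisfies exactly one of the following.
\begin{itemize}
\item[(i)] $\sum_{j\geq k}\norm{x_{j+1}-x_j}=O(Q^k)$ for some $Q\in(0,1)$.
\item[(ii)] For some $\beta\in\mathcal B$,
\[
\norm{x_k-x^*}\asymp\sum_{j\geq k}\norm{x_{j+1}-x_j}\asymp k^{-\beta},\qquad E_k=O(k^{-1-2\beta}).
\]
\end{itemize}
The same estimates hold for $(y_k)$. Moreover:
\begin{itemize}
\item[(iii)] In case (ii), every error bound exponent $\gamma$ at $x^*$ satisfies $\gamma<1$ and $\beta\geq\gamma/(1-\gamma)$. If $M$ is semialgebraic or globally subanalytic, $\beta$ is rational.
\item[(iv)] Suppose that $Z=\{x^*\}$ and that the modulus
\[
\mu(r)=\inf\{\norm v:(x,v)\in\gph M,\ \norm{x-x^*}=r\}
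\]
satisfies $\mu(r)\asymp r^{1/\gamma}$ as $r\downarrow0$, where $0<\gamma<1$. Then there are points $x_0$ arbitrarily close to $x^*$ such that every admissible sequence starting from $(x_0,x_0)$ satisfies (ii) with $\beta=\gamma/(1-\gamma)$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate so that $x^*=0$, fix an error bound exponent $\gamma$, and write $r_k=r_k(0)$. Define the halving times
\[
k_i=\min\{k:r_k\leq2^{-i}\},\qquad T_i=k_{i+1}-k_i .
\]
In Steps 1 and 2, neither the constants nor the thresholds for ``large $i$'' depend on the sequence.

\emph{Step 1: an upper bound.} For large $i$,
\begin{equation}\label{upper}
T_i\leq C\,2^{i(1/\gamma-1)}.
\end{equation}
Indeed, let $k_i\leq k<k_{i+1}$. By \eqref{fejer} and \eqref{steps}, the pair $(x_{k+1},v_k)$ has norm $O(2^{-i})$, so \eqref{EB} applies to it. Theorem~\ref{thm:basic}(i) gives $2^{-i-1}<r_k\leq Cs_k^\gamma$. If $T_i\geq2$, put $T=\lfloor T_i/2\rfloor$. Then \eqref{tail} yields
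\[
cT4^{-i/\gamma}\leq E_{k_i+T}\leq C4^{-i}/T,
\]
which proves \eqref{upper}.

\emph{Step 2: consecutive halving times.} We claim that there are constants $T_*,c_1,C_2$ and a finite set $P$ such that, for large $i$ with $T_i\geq T_*$, either
\begin{equation}\label{jump}
T_{i+1}>2^{1/\gamma}T_i,
\end{equation}
or, for some $p\in P$,
\begin{equation}\label{band}
T_{i+1}\geq c_1T_i\qquad\text{and}\qquad C_2^{-1}\leq T_{i+1}2^{-(i+1)(p-1)}\leq C_2 .
\end{equation}

Put $\rho=2^{-i-1}$, $I=\{k_{i+1},\dots,k_{i+2}-1\}$ and $T=T_{i+1}=|I|$. If $T_i\geq2$, then \eqref{tail} gives
\begin{equation}\label{small}
E_{k_{i+1}-1}\leq C\rho^2/T_i .
\end{equation}
We have $r_{k_{i+1}-1}>\rho$ and $r_{k_{i+2}}\leq\rho/2$. For $T_*$ large, \eqref{steps} and \eqref{small} imply
\[
r_{k_{i+1}}\geq0.9\rho,\qquad \rho/4\leq\norm{x_{k+1}}\leq2\rho\quad(k\in I).
\]
It follows that $0.4\rho\leq C\sum_{k\in I}s_k\leq C\rho\,(T/T_i)^{1/2}$, so $T\geq c_1T_i$. Also $r_k^2$ falls by at least $0.56\rho^2$ over $I$. For $T_*$ large, the upper bound in \eqref{fejer} and \eqref{small} therefore give
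\[
\sum_{k\in I}\ip{v_k}{x_{k+1}}\geq\rho^2/4 .
\]

Suppose that \eqref{jump} fails. Then \eqref{small} gives $\sum_{k\in I}\norm{v_k}^2\leq C_3\rho^2/T$ for a constant $C_3$. Hence some $k\in I$ satisfies
\[
2\rho\norm{v_k}\geq\ip{v_k}{x_{k+1}}\geq\frac{\rho^2}{8T}+\frac{T\norm{v_k}^2}{8C_3},
\]
because the right side sums to at most $\rho^2/4$ over $I$. For this $k$,
\[
\frac\rho{16T}\leq\norm{v_k}\leq\frac{16C_3\rho}T,\qquad
\ip{v_k}{x_{k+1}}\geq\frac{\norm{v_k}\norm{x_{k+1}}}{8\sqrt{C_3}} .
\]
By Lemma~\ref{lem:radial}, $\norm{v_k}$ is comparable to $\rho^p$ for some $p$ in a fixed finite set $P$. So $T$ is comparable to $\rho^{1-p}$, which is \eqref{band}.

Enlarge $T_*$ so that $c_1T_*>C_2$. Then \eqref{band} forces $p>1$. For $i$ beyond some $i_0$, it also forces $T_{i+1}\geq T_*$ and, by \eqref{upper}, $p\leq1/\gamma$. We discard the other elements of $P$ and set $\mathcal B=\{1/(p-1):p\in P\}$.

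\emph{Step 3: the exponent stabilizes.}
If $T_i<T_*$ for all $i\geq i_0$, then $r_k=O(2^{-k/T_*})$. Since $s_k\leq Cr_k$, case (i) holds.

Otherwise $T_i\geq T_*$ for some $i\geq i_0$, and hence for all later $i$. Call a later index $j=i+1$ \emph{regular} if \eqref{jump} fails, and assign to it an exponent $p$ from \eqref{band}. By \eqref{upper}, there are infinitely many regular indices.

Suppose that $T_i\geq c\,2^{i(p-1)}$ with $1<p\leq1/\gamma$. Let $j$ be the first regular index after $i$, and let $p'$ be its exponent. By \eqref{jump} and \eqref{band},
\begin{equation}\label{prop}
C_22^{j(p'-1)}\geq T_j\geq c_1T_{j-1}\geq c_1c\,2^{(j-1)(p-1)} .
\end{equation}
As $P$ is finite, this forces $p'\geq p$ once $i$ exceeds a threshold that depends on $c$ and $p$ but not on the sequence. Taking $c=C_2^{-1}$ and $p\in P$, we see that the exponents of successive large regular indices are nondecreasing. They are therefore eventually equal to a single $p$.

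Let $j<j'$ be consecutive regular indices with this exponent. By \eqref{jump}, the ratio $T_l2^{-l(p-1)}$ increases for $j\leq l<j'$. By \eqref{band}, it is at least $C_2^{-1}$ at $l=j$ and at most $2^{p-1}C_2/c_1$ at $l=j'-1$. Thus $T_l\asymp2^{l(p-1)}$ and $k_l\asymp2^{l(p-1)}$. Equivalently,
\[
r_k\asymp k^{-\beta},\qquad\beta=\frac1{p-1}\in\mathcal B .
\]

Applying \eqref{tail} from time $\lfloor k/2\rfloor$ gives $E_k=O(k^{-1-2\beta})$. In particular $s_k=o(r_k)$, so $\norm{x_k-x^*}\asymp\norm{y_k-x^*}\asymp k^{-\beta}$. By the Cauchy--Schwarz inequality on dyadic blocks,
\[
\sum_{j\geq k}s_j\leq\sum_{l\geq0}\big(2^lk\,E_{2^lk}\big)^{1/2}=O(k^{-\beta}).
\]
By \eqref{steps} this bounds the remaining lengths of both sequences from above. The distances to $x^*$ bound them from below. This proves (ii).

Estimate \eqref{upper} holds for every error bound exponent $\gamma$, so $1<p\leq1/\gamma$. Together with the last statement of Lemma~\ref{lem:radial}, this proves (iii).

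\emph{Step 4: attainment.}
In (iv), $\gamma$ is an error bound exponent and every admissible sequence converges to $x^*$. We use this $\gamma$ in the steps above. For large $i$, choose $x_0$ with $\norm{x_0}=2^{-i}$ and $\dist(0,Mx_0)\leq C2^{-i/\gamma}$. Then $k_i=0$, and \eqref{steps} and Theorem~\ref{thm:basic}(iii) give
\[
2^{-i-1}\leq r_0-r_{T_i}\leq CT_i2^{-i/\gamma}.
\]
So $T_i\geq c\,2^{i(1/\gamma-1)}$ with $c$ independent of $i$. For $i$ large this exceeds $T_*$, and \eqref{prop} shows inductively that every later regular index has exponent $1/\gamma$. Hence $\beta=\gamma/(1-\gamma)$.
\end{proof}

\begin{corollary}[Convergence rate of FRB]\label{cor:FRB}
Suppose that \eqref{problem} has a solution and that $A+B$ is semialgebraic. Then every FRB sequence has finite length. Let $x^*$ be its limit, and let $\gamma$ be an error bound exponent of $A+B$ at $x^*$. Either $(x_k)$ converges R-linearly, or $\gamma<1$ and there is a rational $\beta\geq\gamma/(1-\gamma)$ with
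\[
\norm{x_k-x^*}\asymp k^{-\beta},\qquad\min_{1\leq j\leq k}\dist(0,Ax_j+Bx_j)=O(k^{-1-\beta}).
\]
The same holds for Tseng's method.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:methods} with Theorems~\ref{thm:basic}(i) and~\ref{thm:rate}. For the residual, use $\min_{k\leq j<2k}\norm{v_j}^2\leq4E_k/k$.
\end{proof}

\begin{corollary}\label{cor:avg}
Let $S:\Rn\to\Rn$ be semialgebraic and averaged, with a fixed point, and let $y_k=S^ky_0\to y^*$. Suppose that $\dist(y,\Fix S)\leq C\norm{y-Sy}^\gamma$ near $y^*$, where $0<\gamma<1$. Either $(y_k)$ converges R-linearly, or there is a rational $\beta\geq\gamma/(1-\gamma)$ with
\[
\norm{y_k-y^*}\asymp k^{-\beta},\qquad\norm{y_k-Sy_k}\asymp k^{-1-\beta}.
\]
\end{corollary}

\begin{proof}
The operator $M$ of Proposition~\ref{prop:methods}(iii) is semialgebraic, and $Z=\Fix S$. If $(x,v)\in\gph M$, then $y=x+v/(2\alpha)$ satisfies $y-Sy=v$. So \eqref{EB} holds and Theorem~\ref{thm:rate} applies.

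The numbers $\norm{v_k}=\norm{y_k-Sy_k}$ are nonincreasing. In case (ii) their tail sums have order $k^{-\beta}$, which gives $\norm{v_k}=O(k^{-1-\beta})$. For a large fixed integer $m$, it also gives $mk\norm{v_k}\geq\sum_{k\leq j<mk}\norm{v_j}\geq ck^{-\beta}$.
\end{proof}

\begin{remark}
(i) For a unique zero, $\mu$ determines the slowest rate. By Fact~\ref{fact}(iii), either $\mu(r)\geq cr$ for small $r$, and all admissible sequences converge linearly, or Theorem~\ref{thm:rate}(iv) applies. In the latter case the slowest exponent is the same for FRB, Tseng's method and the proximal point algorithm, at every permitted step-size. In this sense $\mu$ plays for inclusions the role proposed for the exact modulus in~\cite[Section 5]{WW}.

(ii) Parts (i)--(iii) of Theorem~\ref{thm:rate} only require the restriction of $M$ to a closed ball around $x^*$ to be definable. Adding the normal cone of that ball gives a definable maximally monotone operator, for which a tail of the sequence is admissible. This covers semialgebraic $A$ with real-analytic $B$.
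\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Semidefinite programming]
Consider $\min\{\ip DX:\mathcal AX=f,\ X\succeq0\}$, where $\mathcal A$ is surjective and the optimality conditions have a solution. These conditions have the form \eqref{problem}, with $A$ the normal cone operator of $\{(X,y):X\succeq0\}$ and
\[
B(X,y)=(D-\mathcal A^*y,\ \mathcal AX-f).
\]
The optimal pairs of primal and dual slack matrices solve a linear matrix inequality, whose affine part consists of the two feasibility equations and zero duality gap. Let $d$ be its degree of singularity in the sense of Sturm~\cite{Sturm}. His theorem says that, on bounded sets, a point within $\eps$ of both the affine space and the cone is within $O(\eps^{2^{-d}})$ of their intersection.

On bounded sets, a residual $v\in(A+B)(X,y)$ violates the affine equations by $O(\norm v)$, so $\gamma=2^{-d}$ is an error bound exponent. For $d\geq1$, Corollary~\ref{cor:FRB} gives the rate $O(k^{-1/(2^d-1)})$ for the FRB iterates. Formula \eqref{old} would give $O(k^{-1/(2^{d+1}-2)})$.
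\end{example}

The two remaining examples concern the proximal point algorithm, that is, $\sigma=\tau=0$. Identify $\R^2$ with $\mathbb C$ and consider
\[
Mz=\big(\psi(r)/r+\mathrm i\,\Omega(r)\big)z,\qquad r=|z|,\qquad M0=0,
\]
where $\psi,\Omega\geq0$ are nondecreasing, locally Lipschitz for $r>0$, and tend to $0$ at $0$. In the polar frame, the symmetric part of the Jacobian has diagonal entries $\psi'$ and $\psi/r$ and off-diagonal entry $r\Omega'/2$. So $M$ is monotone if $4\psi\psi'\geq r^3(\Omega')^2$ almost everywhere, and it is then maximal by continuity. The radii $t_k=|a_k|$ of a proximal point sequence satisfy
\begin{equation}\label{radii}
t_k^2=\big(t_{k+1}+\psi(t_{k+1})\big)^2+t_{k+1}^2\Omega(t_{k+1})^2,\qquad|a_k-a_{k+1}|\geq t_{k+1}\Omega(t_{k+1}).
\end{equation}

\begin{example}[An error bound is not enough]\label{ex:wild}
Fix $p\geq2$, and put $\rho_0=1/4$ and $\rho_{j+1}=\rho_j^p$. Let $\Omega=\rho_j^{p-1}$ on $[2\rho_{j+1},\rho_j]$. Extend it affinely across the gaps and as a constant beyond $\rho_0$. Define $\psi\geq0$ by
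\[
\psi(r)^2=\frac12\int_0^rt^3\,\Omega'(t)^2\,dt .
\]
Then $M$ is maximally monotone and $Z=\{0\}$. Since $\Omega(r)\geq(r/2)^{p-1}$ for $r\leq\rho_0$, the error bound holds with $\gamma=1/p$.

For $r\leq\rho_j$ we have $\psi(r)\leq C\rho_{j+1}\rho_j^{p-1}=C\rho_j^{2p-1}$. In particular $\psi(r)/r\to0$. If $a_0\neq0$, then \eqref{radii} gives $t_{k+1}/t_k\to1$. It also gives $t_k^2-t_{k+1}^2\leq C\rho_j^{2p}$ whenever $t_{k+1}\leq\rho_j$. Hence, for large $j$, the sequence makes at least $c\rho_j^{2-2p}$ steps in the annulus $\rho_j/2\leq|z|\leq\rho_j$, each of length at least $\rho_j^p/2$. Therefore
\[
\sum_k|a_{k+1}-a_k|=\infty,\qquad\limsup_{k\to\infty}k^{\gamma/(2(1-\gamma))}|a_k|>0 .
\]
So \eqref{old} cannot be improved without definability, even in the plane.
\end{example}

\begin{example}[Polynomial boundedness is necessary]\label{ex:exp}
Every o-minimal expansion of the real field that is not polynomially bounded defines the exponential function~\cite{Miller}. It therefore defines the following operator. On the disc $|z|\leq1/e$, take $\Omega(r)=1/\log(1/r)$ and $\psi(r)=r\Omega(r)^2$, and add the normal cone of the disc. Monotonicity follows from $\Omega'=\Omega^2/r$.

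For $0<|a_0|<1/e$, put $l_k=\log(1/t_k)$. By \eqref{radii}, $l_{k+1}-l_k\sim3/(2l_{k+1}^2)$, so
\[
|a_k|=\exp\big(-(1+o(1))(9k/2)^{1/3}\big).
\]
This rate is neither linear nor a power of $k$. Thus the dichotomy of Theorem~\ref{thm:rate} holds for all maximally monotone operators of an o-minimal structure if and only if that structure is polynomially bounded.
\end{example}

\section{Conclusion and future work}\label{sec:end}

On semialgebraic monotone inclusions, FRB has the finite length property and the rate known from KL minimization, throughout the step-size range of Malitsky and Tam. Every sublinear rate is an exact power, and for a unique solution the slowest one can be read from the modulus $\mu$.

Three questions remain. The constant in Theorem~\ref{thm:smoothing} must depend on the operator~\cite{GY}, and our proof does not estimate it; explicit bounds for conic programs would be useful. For FRB and Tseng's method, our residual estimates concern the best iterate and mean squares, and we have not proved the same order for the last residual. Finally, Example~\ref{ex:exp} rules out the rate dichotomy in general o-minimal structures, but it does not decide whether FRB has finite length there.

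\end{document}
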